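# Conditional Limits on the Efficient Compression of Gibbs Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary nearest-neighbor Gibbs fields in the plane have a universal code with redundancy $O(\sqrt n)$ on a square of $n$ sites. Assuming that the decisional Diffie–Hellman problem is hard in both groups of a pairing, we show that polynomial-time codes fall far short of this. For a certain fixed alphabet there is one stationary ergodic Gibbs field, with forbidden neighbor pairs, on which every such code has redundancy at least $n^{1-o(1)}$, even if designed for that field. The same bound holds in the worst case over strictly positive fields, where the field may depend on $n$ and on the code. For sequential models, with any adaptive scanning order, one-way functions suffice. Under a nearly exponential hardness assumption the bound for these models becomes $n/(\log n)^{1+o(1)}$, which a simple context model attains.

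## I. INTRODUCTION

Universal coding of Markov chains is cheap in both bits and computation, since counting symbols in their contexts gives logarithmic redundancy in nearly linear time. With images in mind, Rissanen [18] extended context modeling to "finitely generated" sources, in which each symbol is drawn given a few symbols already scanned. These are causal random fields. In the usual Markov model of an image, the Gibbs field, a symbol interacts with its neighbors on all sides, and no scanning order is distinguished.

Gibbs fields also have finitely many parameters, so one might hope for a fast universal code whose per symbol redundancy falls as a power of the image size. Fast codes do reach the entropy in the limit (Lempel and Ziv [10]). Under a mixing condition, finite approximations to the entropy converge exponentially fast (Marcus and Pavlov [13]). Reyes and Neuhoff [17] ask how closely the entropy can be approached efficiently, and compare several methods on the Ising model. We show that, under standard cryptographic assumptions, no power rate is attainable for the class as a whole.

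Earlier hardness results do not decide the matter. Pseudorandom strings are incompressible, as Levin observed (see Trevisan, Vadhan, and Zuckerman [23]), and fields with hidden sites are hard to learn (Moitra, Mossel, and Sandon [14]). A Gibbs field, however, hides no sites, and its constraints are easy to check. For sources with a membership test, considered by Goldberg and Sipser [7], incompressibility has been proved relative to an oracle (Wee [25]) and given a shared reference string (Hsiao, Lu, and Reyzin [9]). Lower bounds for prediction in a fixed order are due to Vadhan and Zheng [24] and Lin et al. [11]. Ground state energies are hard to compute for spin glasses (Barahona [3]) and for translation-invariant systems (Gottesman and Irani [8], Aharonov and Irani [1]), but an encoder is handed a sample and need not find one. We know of no earlier bound like ours for stationary fields with a fixed alphabet and nearest-neighbor interaction.

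Section II describes a slow code and a fast one, which serve as benchmarks. Section III builds a Gibbs field from a computation, and Section IV shows how strictly positive weights can force that computation to use a prescribed key. The main theorems are stated in Section V and proved in the Appendix.

## II. TWO CODES FOR GIBBS FIELDS

Let $A$ be an alphabet of $q$ symbols. A *Gibbs field* is a stationary law on $A^{\mathbb Z^2}$ that admits nonnegative weights on the horizontal and the vertical pairs of symbols with the following property. For every finite set $\Lambda$, the conditional probability of a filling of $\Lambda$, given all other sites, is proportional to the product of the weights of the neighbor pairs meeting $\Lambda$. The field is *positive* if all weights are positive.

Let $X$ be the restriction of the field to an $N\times N$ box, and put $n=N^2$. Logarithms are binary. A *code* is, for each $N$, a positive integer function $L$ on the configurations of the box with $\sum_x2^{-L(x)}\le1$. Its redundancy is

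$$R_N(L,P)=E_PL(X)-H(X).\tag{1}$$

The code is *efficient* if $L$ is computed by Boolean circuits of size at most $n^a$, for a constant $a\ge1$ and all large $N$. This includes every prefix code with a polynomial-time encoder, however slow its decoder.

A *sequential model* takes the sites visited so far, with their symbols, and returns an unvisited site and a distribution for its symbol. The product of these conditional probabilities is a distribution $Q$, and we use $L=-\log Q$ in (1). The model is *efficient* if each step is computed, with probabilities written as binary fractions, by a circuit of size at most $n^a$. Both the contexts and the scan may thus depend on the data.

The slow code sends the rim of the box, then the counts of the $2q^2$ kinds of pairs, and then the rank of $X$ among the configurations with that rim and those counts. These configurations are equally likely under every Gibbs field. Hence, for all such fields,

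$$R_N\le4N\log q+O(q^2\log n)=O(\sqrt n).\tag{2}$$

The fast code uses the raster scan and a familiar boundary argument (compare [2], [17]). Let $W$ be the set of sites of $[-d,d]^2$ that precede the origin, and let $h_d$ be the conditional entropy of the symbol at the origin given those in $W$. Take as context the sites of $W$ having a neighbor outside $W$. There are at most $9d$ of them. Given these, the rest of $W$ is independent of the origin, so this context also gives conditional entropy $h_d$.

By the chain rule, a $d\times d$ square has entropy at least $d^2h_d$. Its interior therefore has entropy at least $d^2h_d-4d\log q$ given its rim. Place $\lfloor N/d\rfloor^2$ disjoint squares in the box. Given all the rims, the interiors are independent and each depends only on its own rim, so

$$H(X)\ge nh_d-4n(\log q)/d-O(Nd).$$

Use Laplace's estimator in each context, and the uniform distribution within distance $d$ of the edge. The estimator costs at most $q\log(n+1)$ bits per context. With $d=\lfloor(\log_qn)/20\rfloor$, we get an efficient sequential model satisfying, for all Gibbs fields,

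$$R_N\le\frac{4n\log q}{d}+O(Nd)+q^{9d+1}\log(n+1)=O\!\left(\frac n{\log n}\right).\tag{3}$$

Our concern is the gap between (2) and (3).

## III. A FIELD THAT CHECKS WORDS

A *test* is a predicate $V(\kappa,\rho,w)$ with three arguments:

- a *key* $\kappa\ge2$, an integer with $\ell$ binary digits;
- a *counter* $\rho=r+\kappa r'$, given by two $\ell$-bit numbers $r,r'<\kappa$;
- a *word* $w\in\{0,1\}^\ell$.

The predicate must be decidable in $O(\ell)$ steps by a multitape Turing machine. A polynomial-time predicate takes this form if we pad keys and words, and reject when the time allowed runs out. A word is *admissible* for $(\kappa,\rho)$ if $V$ holds. A key is *proper* if every counter has an admissible word.

A one-dimensional cellular automaton simulates a multitape machine with constant slowdown (Smith [21]). By keeping several tape squares at each position, we can confine the simulation to $\ell$ positions. We thus obtain an automaton and an integer $\gamma$ with the following behavior. Start the automaton at time 0 on the digits of $\kappa,r,r',w$. Its right end first enters a stopping state at time $\gamma\ell-1$, timed by a signal of speed $1/\gamma$. That state is accepting exactly when $r,r'<\kappa$ and $V$ holds. It also shows three marks,

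$$m_1=1\{r=0\},\qquad m_2=1\{\rho=0\},\qquad m_3=1\{\rho=\kappa\}.$$

Upon acceptance, the $\ell$ positions hold the digits of the counter $\rho+1\bmod\kappa^2$.

We draw such computations in the plane, with time running upward, as is usual in tiling constructions (Robinson [19]). A symbol of $A$ consists of a column label (left, inner, or right), a key digit, a row label (bottom, middle, or top), three marks, and the automaton states of the site and its two horizontal neighbors. The alphabet depends on the test but not on $\ell$. Each of the following rules concerns one site or one neighbor pair.

1) Column labels and key digits are constant along columns. A site is labeled right exactly when its right neighbor is labeled left, and such pairs divide the plane into vertical *strips*. Left columns have key digit 1.

2) Horizontal neighbors in one strip have the same row label and marks, and record each other's states correctly. A state recorded beyond the end of a strip is blank. Marks are zero outside top rows.

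3) A site is labeled bottom exactly when the site beneath is labeled top. A bottom site has an initial state containing its key digit, the counter digits held beneath it, and an arbitrary word digit. Every other site has the state that the automaton computes from the three states recorded beneath it.

4) A right site is labeled top exactly when it is in a stopping state. That state must be accepting and must agree with the marks.

A *cell* is the rectangle of width $\ell$ and height $\gamma\ell$ showing one accepting computation. Its contents are a function of $(\kappa,\rho,w)$, and its bottom row displays all three. A *stack* is a strip filled with cells having one key and consecutive counters. In the *random stack* with proper key $\kappa$, the vertical offset and the counter of a reference cell are independent and uniform. Given these, the words are independent and uniform among the admissible ones. This law is invariant under vertical shifts.

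Suppose that for every sufficiently large power of two $k$ we have a distribution on proper keys of a fixed length $\ell_k$. A stack of *type* $k$ is a random stack whose key has this distribution. Let $\alpha_k$ be probabilities proportional to $(\log k)^{-2}$. Place independent stacks side by side, choosing type $k$ with probability proportional to $\alpha_k/\ell_k$. The mean width is finite. Let $P$ be the stationary version of this arrangement. Under $P$, a given column has type $k$ with probability $\alpha_k$.

*Lemma 1:* $P$ is an ergodic Gibbs field whose weights are 0 and 1.

*Proof:* Under the horizontal shift, $P$ is a factor of a tower over an independent, identically distributed sequence, so it is ergodic.

Give weight 1 to the pairs obeying rules 1–4 and weight 0 to the others. Take a configuration of stacks and change finitely many sites without breaking the rules. By rule 1, the strips and keys stay the same. In each strip, start from a cell below all the changes. By induction upward, rules 2–4 force every later cell to keep its position and counter and to have an admissible word.

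The permitted changes are therefore exactly the replacements of finitely many words by admissible words. Given the positions, keys, and counters, the words are independent and uniform. Hence all permitted fillings of a finite set are equally likely given its exterior. ∎

## IV. POSITIVE FIELDS

We now add a rule that aligns adjacent stacks.

5) A right site and its right neighbor have the same row label, and the mark $m_2$ of the former equals the mark $m_3$ of the latter.

If all strips are stacks with key $\kappa$, this rule arranges the cells in a rectangular array, in which cell $(i,j)$ has counter

$$\rho_{ij}=\rho_{00}+\kappa i+j\pmod{\kappa^2}.\tag{4}$$

For a proper key $\kappa$, let $P_\kappa$ be the field in which this periodic array is translated uniformly at random and the words are independent and uniform among the admissible ones.

A fixed number of real weights can select any one of these fields. Storing an input in the digits of a coupling constant is an idea used by Cubitt, Pérez-García, and Wolf [5]. Here the counters do the work, by turning the key into the frequencies $1/\kappa$ and $1/\kappa^2$.

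*Lemma 2:* For every proper key $\kappa_0$, the field $P_{\kappa_0}$ is a weak limit of ergodic positive Gibbs fields on the same alphabet.

*Proof:* Put $\eta=\tfrac12\kappa_0^{-2}(\kappa_0+1)^{-2}$. Call a site a *corner* if it is labeled both right and top. Define

$$\varphi=m_2-2m_1/\kappa_0+1/\kappa_0^2-\eta$$

at corners, and $\varphi=0$ elsewhere. In a stack whose key $\kappa$ has $\ell$ digits, the average of $\varphi$ per site is

$$e(\kappa)=\frac{(1/\kappa-1/\kappa_0)^2-\eta}{\gamma\ell^2}.\tag{5}$$

This is negative for $\kappa=\kappa_0$ and positive for every other key.

Assign energy $\beta\varphi$ to each site and energy $\beta^2$ to each pair that breaks one of rules 1–5. We use the variational principle [6, Ch. 15]: for finite nearest-neighbor energies, some ergodic stationary law maximizes entropy per site, in nats, minus mean energy per site, and this law is a Gibbs field with weights $\exp(-\text{energy})$. Call it $\mu_\beta$, and let $v_\beta$ be its mean number of broken pairs per site. Comparison with $P_{\kappa_0}$ gives

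$$\beta^2v_\beta+\beta\,\mu_\beta(\varphi)\le\beta\,e(\kappa_0)+\ln q.$$

Consequently, any limit point $\mu$ as $\beta\to\infty$ obeys the rules almost surely and satisfies $\mu(\varphi)\le e(\kappa_0)$.

By Poincaré recurrence, $\mu$-almost surely every strip containing a corner has finite width and has corners arbitrarily far up and down. Such a strip is a stack. On all other strips $\varphi$ vanishes. By stationarity, $\mu(\varphi)$ is the expectation of the average of $\varphi$ over the strip containing the origin. In view of (5), that strip is almost surely a stack with key $\kappa_0$, and hence so is every strip. Rule 5 now gives (4), and stationarity makes the translation uniform.

It remains to identify the law of the words. Consider two permitted patterns on a large box that differ only in the words of some cells lying strictly inside it. They have the same boundary and the same energy. They are therefore equally likely under every $\mu_\beta$, and so under $\mu$. Thus the words are independent and uniform given the array, and $\mu=P_{\kappa_0}$. ∎

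## V. MAIN THEOREMS

The parameter $k$ runs through the large powers of two. Let $\sigma(k)\le k$ be integers with $\sigma(k)/\log k\to\infty$. The existence of such a $\sigma$ in the assumptions below is the usual requirement of security against circuits of polynomial size.

*Assumption D (symmetric external Diffie–Hellman):* For each $k$ there are groups $G_1,G_2,G_T$ of prime order $p\ge2^k$, generators $g_1,g_2$ of the first two, and a nondegenerate bilinear map $G_1\times G_2\to G_T$. Elements have unique encodings. Given a description of polynomial length, membership, the group operations, and the bilinear map are computable in time polynomial in $k$. For $i=1,2$, no circuit of size $2^{\sigma(k)}$ distinguishes

$$(g_i^s,g_i^t,g_i^{st})\quad\text{from}\quad(g_i^s,g_i^t,g_i^u),$$

with $s,t,u$ independent and uniform modulo $p$, with advantage greater than $2^{-\sigma(k)}$.

*Assumption S (a search problem hard on average):* There is a relation between instances $y\in\{0,1\}^k$ and witnesses of a length fixed by $k$, decidable on a multitape machine in polynomially bounded time $\tau(k)$, which also bounds the witness length. At least half of the instances have a witness. No circuit of size $2^{\sigma(k)}$ finds a witness for a uniform instance with probability greater than $2^{-\sigma(k)}$.

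Assumption S holds if there are one-way functions secure against polynomial-size circuits. Indeed, Rompel [20] obtains from them a polynomial-time family of length-reducing functions, indexed by uniform strings, for which a second preimage of a random input is hard to find. Take the index and the input as the instance. At least half of the inputs have a second preimage.

*Theorem 1:* Under Assumption D, there are a finite alphabet $A$ and an ergodic Gibbs field $P$ on $A$, with weights 0 and 1, such that the following hold for every efficient code $L$, every $\epsilon>0$, and all sufficiently large $N$.

a) $R_N(L,P)\ge n^{1-\epsilon}$.

b) $R_N(L,P')\ge n^{1-\epsilon}$ for some ergodic positive Gibbs field $P'$ on $A$, which may depend on $N$ and $L$.

If $\sigma(k)\ge k^\delta$ for some $\delta>0$, both bounds may be replaced by $n/(\log n)^C$, with $C$ independent of $L$.

*Theorem 2:* Under Assumption S, all the conclusions of Theorem 1 hold with "efficient sequential model" in place of "efficient code." If moreover

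$$\tau(k)\le k^{1+o(1)}\quad\text{and}\quad\sigma(k)\ge k^{1-o(1)},\tag{6}$$

then both bounds may be replaced by $n/(\log n)^{1+\epsilon}$.

The proofs are in the Appendix. Condition (6) is much stronger than the existence of one-way functions. Hash functions based on ideal lattices (Lyubashevsky and Micciancio [12]) are candidates for it. Combining Theorem 2 with (3) gives the following.

*Corollary:* Suppose Assumption S holds with (6), and let $A$ be the alphabet of Theorem 2. Over the positive Gibbs fields on $A$, the context model of Section II has worst-case redundancy $O(n/\log n)$, and no efficient sequential model has worst-case redundancy $O(n/(\log n)^{1+\epsilon})$ for any $\epsilon>0$.

## VI. DISCUSSION

For a causal field with a known finite set of generating sites, counting in contexts gives redundancy $O(\sqrt n)$, nearly all of it spent at the edge of the box. By (2), giving up causality does not raise this bound when computation is free. By Theorem 1, under Assumption D, it raises the bound to $n^{1-o(1)}$ for efficient codes. The causal form of the sources in [18] is thus essential to their fast coding. Part a) also shows that the difficulty is not one of estimation, since the circuits may be built with full knowledge of $P$.

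The mechanism of Theorem 1 is simple. Each cell displays three group elements subject to two linear equations, which anyone can check through the pairing. Only one element is free. An efficient code cannot tell whether the two equations are independent, and so it must pay for two elements. The mechanism of Theorem 2 is different. A short key determines many search problems, one for each cell, and the solutions to all the others do not help with any one of them. Hence no scanning order avoids the cost.

Some unproved assumption is needed for Theorem 1. The number of configurations ranked by the slow code can be approximated within a factor of two in the polynomial hierarchy (Stockmeyer [22]). If NP had circuits of polynomial size, an efficient code in our sense would therefore satisfy (2).

Two limitations remain. First, the alphabets are large, and nothing is proved about binary nearest-neighbor fields. Second, the positive fields in part b) vary with $N$, and we give no lower bound on their smallest weights. We do not know whether a single positive field can be hard. The proof of Theorem 1 compares the source with a similar-looking one of greater entropy, while the variational principle says that a positive field already maximizes entropy among stationary fields with its pair frequencies. A result for all codes at a fixed temperature would seem to need another method.

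## APPENDIX

*Preliminaries:* In each proof we specify a test and distributions of keys, with $\ell_k$ polynomially bounded. The field $P$ is then that of Lemma 1. Given the circuit size $n^a$, let $k$ be the least power of two for which

$$\sigma=\sigma(k)\ge8(a+1)\log n,\tag{A1}$$

and write $\ell=\ell_k$. Since $\sigma(k/2)<8(a+1)\log n$, both $k$ and $\ell$ are $n^{o(1)}$. If $\sigma(k)\ge k^\delta$, then $k=O((\log n)^{1/\delta})$. Under (6), $k\le(\log n)^{1+o(1)}$.

Let $P^k$ be the mixture of the fields $P_\kappa$ over keys of type $k$. Entropy is concave, so some key has $R_N(L,P_\kappa)\ge R_N(L,P^k)$. For fixed $N$ and $L$, the redundancy is lower semicontinuous in the law of $X$. By Lemma 2, any finite lower bound for $P^k$ therefore holds, less one bit, for some ergodic positive field. It suffices to treat $P$ and $P^k$, and we do so together. Put $\alpha=\alpha_k$ for $P$ and $\alpha=1$ for $P^k$.

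Let $G$ list the positions and vertical offsets of the stacks of type $k$ that meet the box. Let $Z$ consist of $G$ and the keys and reference counters of these stacks. Under $P$ each stack has its own independent key and counter. Under $P^k$ there is one key and one reference counter, and (4) applies. In both cases the keys have their prescribed distribution given $G$. There are at most $N/\ell+2$ such stacks, so

$$H(Z)=O(N).\tag{A2}$$

Let $Y$ be the contents of the remaining columns of the box. Given $G$, it is independent of the keys, counters, and words of type $k$.

Let $K$ be the number of cells of type $k$ contained in the box, and let $K^+\le n$ be the number that meet it. A stack of type $k$ begins at a given column with probability $\alpha/\ell$. Since $\ell=o(N)$,

$$EK=(1+o(1))\frac{\alpha n}{\gamma\ell^2},\qquad EK^+=(1+o(1))\frac{\alpha n}{\gamma\ell^2}.\tag{A3}$$

*Proof of Theorem 1:* We use two indistinguishable kinds of keys, in the manner of Peikert and Waters [16]. Hiding the dimension of a kernel in the exponent is a device found in Brakerski et al. [4].

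A key encodes $k$, the description of the groups, and the entrywise power $g_1^B$ of a $2\times3$ matrix $B$ over $\mathbb Z_p$. A word is admissible if it is the encoding, padded with zeros, of $g_2^v$ for some $v\in\mathbb Z_p^3$ with $Bv=0$. The pairing checks this in polynomial time, so a polynomial $\ell_k$ suffices. The test ignores the counter. Draw

$$B=\begin{pmatrix}1&s&0\\t&u&0\end{pmatrix}M,$$

where $M$ is a uniform invertible $3\times3$ matrix and $s,t,u$ are uniform subject to $u\ne st$. These are the keys of type $k$. Each has exactly $p$ admissible words.

Define $X'$ in the same way as $X$, but with $u=st$ in all keys of type $k$. These keys have $p^2$ admissible words. A cell contained in the box displays its word, and hence

$$H(X)\le H(Z)+H(Y\mid G)+EK^+\log p,$$

$$H(X')\ge H(Y\mid G)+2\,EK\log p.$$

By (A2) and (A3), for large $N$,

$$H(X')-H(X)\ge\frac{\alpha nk}{2\gamma\ell^2}.\tag{A4}$$

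We next show that small circuits cannot distinguish $X$ from $X'$. Fix $G$ and $Y$, and consider one key. For the cells that use it and meet the box, write the exponent vectors as

$$v_i=M^{-1}(-sy_i,\;y_i,\;x_i)^T,$$

with the $x_i$ independent and uniform. We pass through four distributions.

1) $u\ne st$ and all $y_i=0$. This is the distribution under $X$.

2) $u=st$ and all $y_i=0$.

3) $u=st$ and $y_i=\theta x_i$, for one uniform $\theta$.

4) $u=st$ and the $y_i$ are independent and uniform. This is the distribution under $X'$.

In 1) and 2), the key and words can be computed from $(g_1^s,g_1^t,g_1^u)$, given $M$ and the $x_i$. Thus one application of Assumption D in $G_1$ connects them, apart from a statistical distance $1/p$ due to the condition $u\ne st$.

Distributions 2) and 3) are identical. To see this, put $f=(-s\theta,\theta,0)^T$ and $F=I+fe_3^T$, where $e_3=(0,0,1)^T$. The matrix $F$ is invertible. When $u=st$, the first factor of $B$ annihilates $f$. Replacing $M$ by $F^{-1}M$ therefore preserves both $B$ and the law of $M$, while it changes $M^{-1}e_3$ into $M^{-1}(e_3+f)$.

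To pass from 3) to 4), replace the pairs $(g_2^{x_i},g_2^{\theta x_i})$ by uniform pairs one at a time. Each replacement is one application of Assumption D in $G_2$, because the other pairs can be formed from $g_2^\theta$, and the words can be formed from the pairs given $s$ and $M$.

Treat all keys in turn, using at most $2n$ applications of the assumption. From the keys and words, a circuit of size $nk^{O(1)}$ builds the box. It draws each reference counter by reducing a random $(2\ell+k)$-bit integer modulo $\kappa^2$, with statistical error at most $2^{-k}$. All auxiliary random choices can be fixed by averaging. By (A1), these circuits followed by any circuit of size $O(n^a)$ have total size below $2^\sigma$. A circuit of size $O(n^a)$ therefore distinguishes $X$ from $X'$ with advantage at most $5n2^{-\sigma}$.

Put $L'=1+\min(L,\lceil n\log q\rceil)$. This function satisfies Kraft's inequality and is at most $L+1$. Apply the preceding bound to each event $\{L'\ge j\}$ and sum over $j$:

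$$|EL'(X)-EL'(X')|\le5n2^{-\sigma}(n\log q+2)\le1.$$

Since $EL'(X')\ge H(X')$, (A4) yields

$$R_N\ge\frac{\alpha nk}{2\gamma\ell^2}-2.$$

Here $\alpha$ is at least a constant times $(\log k)^{-2}$. The estimates for $k$ following (A1) give both forms of the theorem. ∎

*Proof of Theorem 2:* We derive the instances from nearly disjoint subsets of the key, following Nisan and Wigderson [15]. Let $b$ be the least power of two with $b\ge16k/\sigma$. A key contains $k$, $\sigma$, the witness length, a uniform binary $k\times b$ array $z$, and an independent uniform binary Toeplitz matrix $T$ with $k\log b$ rows and $2\sigma$ columns. Its last $2\sigma$ digits are fixed so that

$$\kappa\equiv2^\sigma\pmod{2^{2\sigma}}.\tag{A5}$$

The *index* of a cell is $\iota=\rho\bmod2^{2\sigma}$, regarded as a binary vector. Read $T\iota$ as $k$ column numbers $j_1,\dots,j_k$. The *instance* of the cell is

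$$y=(z(1,j_1),\dots,z(k,j_k)).$$

The admissible words are the zero word and the words consisting of a 1, a witness for $y$, and padding zeros. All these keys are proper. The product $T\iota$ is a convolution, computable by fast multiplication, and $y$ is extracted in one pass over $z$. We may therefore take

$$\ell=\bigl(\tau(k)+k^2/\sigma\bigr)(\log k)^{O(1)}.\tag{A6}$$

By (A5), $2^{2\sigma}$ divides $\kappa^2$, so the reference index is uniform and independent of the key. By (4) and $N\le2^\sigma$, the cells that share a key and meet the box have distinct indices. (Under $P$, sharing a key means lying in one stack.)

For distinct indices $\iota,\iota'$, the vector $T(\iota\oplus\iota')$ is uniform. The number of entries of $z$ used by both instances is thus binomial with mean $k/b\le\sigma/16$. It exceeds $\sigma/2$ with probability at most

$$(e/8)^{\sigma/2}\le2^{-\sigma/2}.\tag{A7}$$

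Now let $Q$ be an efficient sequential model. Given $G$, partition the box into its $K$ complete cells of type $k$ and one remaining part. Given $Z$, the contents of the parts are independent.

For a part $C$, let $Q_C(x_C\mid x_{-C})$ be the product of those factors of $Q(x)$ that belong to sites of $C$. For each $x_{-C}$ this is a probability distribution in $x_C$. Indeed, it is the law obtained by running the model, reading the symbols outside $C$ from $x_{-C}$, and drawing those inside $C$ from the model's predictions. This holds whatever order the model chooses. As $Q=\prod_CQ_C$, we have

$$R_N\ge E\sum_C\Delta_C-H(Z),\qquad
\Delta_C=E\left[\left.\log\frac{\Pr(X_C\mid Z)}{Q_C(X_C\mid X_{-C})}\,\right|G\right].\tag{A8}$$

Given $G$, the term $\Delta_C$ is the divergence between the true law of $(Z,X_{-C},X_C)$ and the law in which $X_C$ is redrawn from $Q_C$. In particular, it is nonnegative.

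Fix $G$ and a complete cell $C$. Consider the event that the bottom row of $C$ displays a witness for the instance that $Z$ assigns to it. Let $\pi$ and $\pi'$ be its probabilities under the true law and the redrawn law. The instance is uniform, so it has a witness with probability at least $1/2$. In that case at least half of the admissible words contain one. Thus $\pi\ge1/4$.

To bound $\pi'$, condition on the following: $Y$; all stacks not sharing the key of $C$; the reference index and the matrix $T$ belonging to $C$; and the entries of $z$ not used by its instance $y$. Then $y$ is still uniform. By (A7), except with probability $n2^{-\sigma/2}$, every other cell sharing the key and meeting the box has an instance that depends on at most $\sigma/2$ bits of $y$. Assume this is so. For each such cell and each value of those bits, draw an independent uniform admissible word, and store it in a table.

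Consider the following circuit with input $y$. It completes $z$ and forms $\kappa$. It draws the higher digits of the reference counter by reducing a random $2\ell$-bit integer modulo $\kappa^2/2^{2\sigma}$, which gives each value at least half its correct probability. It looks up the words of the other cells and builds $X_{-C}$. Finally, it samples $Q_C$ and outputs the witness field of the bottom row.

The size of this circuit is at most

$$n2^{\sigma/2}k^{O(1)}+O(n^{a+3})<2^\sigma.$$

Averaged over its tables and coins, its success probability is at least half the conditional value of $\pi'$. For every fixed choice of tables and coins, Assumption S bounds the success probability by $2^{-\sigma}$. Consequently,

$$\pi'\le2^{1-\sigma}+n2^{-\sigma/2}\le2^{-\sigma/4}.$$

The data processing inequality now gives

$$\Delta_C\ge\pi\log(1/\pi')-1\ge\sigma/16-1.$$

Substitute this into (A8) and use (A2) and (A3). For large $N$,

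$$R_N\ge\frac{\alpha n\sigma}{32\gamma\ell^2}.$$

The estimates following (A1) give the bounds $n^{1-\epsilon}$ and $n/(\log n)^C$. Under (6), equation (A6) gives $\ell\le(\log n)^{1+o(1)}$. Since $\sigma\ge\log n$ and $\alpha\ge(\log n)^{-o(1)}$, the redundancy is at least $n/(\log n)^{1+o(1)}$. ∎
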